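# The Optimal Number of Measurements for Volume-Based Stable Embedding of Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A measurement matrix gives a volume-based stable embedding of $L$ subspaces of dimension $k$ if it multiplies the volumes of all $d$-dimensional parallelotopes inside them by a common factor, up to $e^{\pm\varepsilon}$. Shi, Zhang, Li and Wang proved that, for parallelotopes that are not too flat, Gaussian matrices achieve this with order $\varepsilon^{-2}(d^2k\log(d/\varepsilon)+d\log L)$ rows. We remove the flatness restriction and prove an explicit bound of order
$$k+\frac{k\min(d,k-d)^2+d\log L}{\varepsilon^2}+\frac{\log L}{\varepsilon}.$$
Once $L$ exceeds a fixed polynomial in $k$ and $1/\varepsilon$, this order is optimal among all linear maps, including maps designed for the given subspaces. For superpolynomial $L$ and small $\varepsilon$ we find the exact leading constant and show that Gaussian matrices attain it. We also determine, to first order and uniformly in $d$, the volume distortion of a Gaussian matrix on an arbitrary subset of the Grassmann manifold.

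**Index Terms:** stable embedding, volume, union of subspaces, Grassmann manifold, lower bound.

## I. Introduction

In compressive sensing, a signal $x\in\mathbb R^N$ is observed through $\Phi x\in\mathbb R^M$. The basic question is how small $M$ can be if $\Phi$ must respect the geometry of the signal model. For a union of $L$ subspaces of dimension $k$, order $k+\log L$ Gaussian measurements preserve all lengths to a fixed accuracy [2].

Shi, Zhang, Li and Wang [1] asked the same question for $d$-dimensional volumes. Their main theorem covers matrices $S\in\mathbb R^{N\times d}$ whose columns are unit vectors in one of the subspaces and whose volume exceeds a constant $C_s$. It keeps the logarithm of the volume ratio within $\varepsilon$ of its mean, with probability $1-e^{-t}$, when $M$ is of order
$$\frac{d}{\varepsilon^2}\Big(\log L+t+dk\log\frac{ed}{\varepsilon}\Big).\tag{1}$$
The implied constant depends on $C_s$.

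Several other results are close to this problem. Preserving all lengths to accuracy $\varepsilon/d$ removes $C_s$ and costs order $d^2(k+\log L+t)/\varepsilon^2$ rows [3]. Magen and Zouzias [4] preserve the volumes of the finitely many simplices spanned by a point set. Later work on subspaces treats their distances and principal angles [5], [6].

For lengths, Larsen and Nelson [7] proved optimality among linear maps, and Jain [8] settled the full range of parameters. Lengths on arbitrary sets are treated in [9]–[11], and Han [12] found exact first-order constants for ellipsoids. We know of no earlier result giving the correct dependence on $d$ in the setting of [1].

This paper makes three contributions. First, Theorem 1 replaces (1) by an explicit bound without $C_s$ or the extra logarithm, in which $d^2k$ becomes $k\min(d,k-d)^2$. Second, Theorem 2 shows that for large $L$ no linear map does better than a Gaussian one, even in the leading constant. Third, Theorem 3 treats arbitrary subsets of the Grassmann manifold and lets us evaluate that constant.

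We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $\|\cdot\|_{\psi_2}$ for the subgaussian norm. Matrices carry the trace inner product. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

Section II collects background, Section III states the results, and Section IV proves them. Four lemmas are proved in the appendices.

## II. Preliminary Background

### A. Grassmann manifold and volumes

Let $\mathrm{Gr}(d,N)$ be the set of $d$-dimensional subspaces of $\mathbb R^N$, and let $P_V$ be the orthogonal projection onto $V$. If $V,V'$ have principal angles $\theta_j$, then $\|P_V-P_{V'}\|_F^2=2\sum_j\sin^2\theta_j$.

Put $\operatorname{vol}(S)=\det(S^TS)^{1/2}$. If $S$ has full column rank and $U$ is an orthonormal basis of its span, then every matrix $\Psi$ satisfies
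$$\operatorname{vol}(\Psi S)/\operatorname{vol}(S)=\operatorname{vol}(\Psi U).$$
For $Y\in\mathbb R^{M\times k}$ with singular values $s_1\ge\dots\ge s_k$, define
$$\Sigma_+(Y)=\sum_{i\le d}\log s_i,\qquad \Sigma_-(Y)=\sum_{i>k-d}\log s_i .$$
By interlacing, these are the maximum and minimum of $\log\operatorname{vol}(YU)$ over $k\times d$ matrices $U$ with orthonormal columns.

### B. Gaussian matrices and processes

A *standard Gaussian* matrix has independent $N(0,1)$ entries, and $g$ denotes a standard Gaussian vector. We use Gaussian concentration, isoperimetry, the Poincaré inequality and the Sudakov–Fernique inequality [13], together with the following facts.

**(F1)** [3], [14]. Let $Y$ be standard Gaussian of size $M\times k$, with $M\ge k$. The ordered variables $x_i=s_i^2$ have density proportional to
$$\prod_{i<j}(x_i-x_j)\prod_i x_i^{(M-k-1)/2}e^{-x_i/2}.$$
Moreover $\sqrt M-\sqrt k\le\mathbb Es_k\le\mathbb Es_1\le\sqrt M+\sqrt k$, and
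$$\mathbb E\log\operatorname{vol}(Y)=\sum_{p\le k}\nu_p,\qquad \nu_p=\tfrac12\big(\psi(\tfrac{M-p+1}2)+\log2\big),$$
where $\psi$ is the digamma function.

**(F2)** [10], [11]. If $G$ is standard Gaussian with $M$ rows and $\mathcal K$ is bounded, then
$$\mathbb E\sup_{x\in\mathcal K}\big|\|Gx\|-\sqrt M\|x\|\big|\le C\,\mathbb E\sup_{x\in\mathcal K}|\langle g,x\rangle|.$$

**(F3)** [15], [11, Theorem 4.1]. Let $K$ be a finite Euclidean set and $w_K=\mathbb E\max_K\langle g,x\rangle$. There are partitions $\mathcal A_s$ of $K$, $s\ge0$, with $|\mathcal A_s|\le2^{2^s}$, such that the cells $A_s(x)$ containing any $x$ satisfy
$$\sum_s2^{s/2}\operatorname{diam}A_s(x)\le Cw_K.$$
If a process satisfies $\|Z_x-Z_y\|_{\psi_2}\le\Lambda\|x-y\|$, then for $u\ge1$, with probability at least $1-e^{-u}$,
$$\max_{x,y}|Z_x-Z_y|\le C\Lambda(w_K+\sqrt u\operatorname{diam}K).$$

### C. Log-concavity and sampling

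**(F4)** [16]. Marginals of log-concave functions are log-concave (Prékopa). A log-concave random variable lies on each side of its mean with probability at least $1/e$ (Grünbaum).

**(F5)** [17]. Given a semialgebraic family of sets of VC dimension at most $n$, and $0<p\le1/2$, an independent sample of size at least $Cnp^{-1}\log(1/p)$ meets every member of measure at least $p$, with probability at least $0.9$.

**(F6)** [18]. Any $s$ real polynomials of degree at most $\delta$ in $n\le s$ variables have at most $(8e\delta s/n)^n$ sign patterns in $\{-,0,+\}^s$ (Warren).

## III. Main Results

### A. Formulation

Fix $1\le d\le k$ and put $r=\min(d,k-d)$.

**Definition 1** (after [1]). A matrix $\Psi\in\mathbb R^{M\times N}$ is an *$(A,\varepsilon)$-embedding* of $\mathcal X_1,\dots,\mathcal X_L\in\mathrm{Gr}(k,N)$ if
$$\Big|\log\frac{\operatorname{vol}(\Psi S)}{\operatorname{vol}(S)}-A\Big|\le\varepsilon$$
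for every $S\in\mathbb R^{N\times d}$ of rank $d$ whose span lies in some $\mathcal X_i$.

Let $G$ be standard Gaussian of size $M\times N$, and let $\Phi=G/\sqrt M$. The mean log ratio for $\Phi$ is $\mu_d=\sum_{p\le d}\nu_p-\frac d2\log M$. This is the center used in [1].

### B. An explicit volume-based stable embedding

**Theorem 1.** Let $t>0$, $u=\log(2L)+t$ and $m=M-k-1\ge1$. For any $\mathcal X_1,\dots,\mathcal X_L\in\mathrm{Gr}(k,N)$, with probability at least $1-e^{-t}$, the matrix $\Phi$ is a $(\mu_d,\varepsilon)$-embedding with
$$\varepsilon=\frac{r\sqrt k+\sqrt{du}}{\sqrt m}+\frac{rk+u}{m}.\tag{2}$$
In particular, any prescribed $\varepsilon>0$ is achieved when
$$M\ge k+1+\frac{(r\sqrt k+\sqrt{du})^2}{\varepsilon^2}+\frac{2(rk+u)}{\varepsilon}.\tag{3}$$

1) There is no condition on $\operatorname{vol}(S)$ and no upper limit on $\varepsilon$.

2) For fixed $\varepsilon$, the orders compare as follows.

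| | Bound (1) | Through lengths | Theorem 1 |
|---|---|---|---|
| general $d$ | $du+d^2k\log(ed)$ | $d^2u+d^2k$ | $du+r^2k$ |
| $d=k-1$ | $ku+k^3\log k$ | $k^2u+k^3$ | $ku$ |

When $d=k$ there are only $L$ ratios, and single-parallelotope estimates as in [1], [4] suffice. The substance of the theorem is the case $d<k$.

### C. Optimality among all linear maps

Let $\varepsilon^*(M)$ be the infimum of those $\varepsilon$ for which every family of $L$ subspaces of dimension $k$, in any $\mathbb R^N$, has an $(A,\varepsilon)$-embedding with $M$ rows. Both the matrix and $A$ may depend on the family. Let $M^*(\varepsilon)$ be the least $M$ with $\varepsilon^*(M)\le\varepsilon$.

For a standard Gaussian $Y\in\mathbb R^{M\times k}$, define $\xi_\pm(u)$ and $\gamma(u)$ by
$$\mathbb P\{\Sigma_+(Y)>\xi_+(u)\}=\mathbb P\{\Sigma_-(Y)<\xi_-(u)\}=e^{-u},\qquad\gamma(u)=\frac{\xi_+(u)-\xi_-(u)}2 .$$
By a union bound, $\Phi$ has distortion at most $\gamma(\log 2L+t)$ about a suitable center, with probability at least $1-e^{-t}$.

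**Theorem 2.** For all $M\ge k$ and $L\ge3$,
$$\Big(1-\frac{\log(M^2k)+3\log\log L+C}{\log L}\Big)\gamma(\log2L)\le\varepsilon^*(M)\le\gamma(\log 2L).\tag{4}$$

Let $H=(Z+Z^T)/2$, where $Z$ is a square standard Gaussian matrix. Then $\langle H,B\rangle\sim N(0,\|B\|_F^2)$ for symmetric $B$.

**Corollary 1.** (a) If $\varepsilon>0$ and $L\ge C(k+k/\varepsilon)^8$, then
$$M^*(\varepsilon)\asymp k+\frac{kr^2+d\log L}{\varepsilon^2}+\frac{\log L}{\varepsilon}.$$

(b) Let $q$ be the level exceeded with probability $1/(2L)$ by the sum of the $d$ largest eigenvalues of the $k\times k$ matrix $H$. If $\varepsilon\to0$ and $\log L/\log(k/\varepsilon)\to\infty$, then
$$M^*(\varepsilon)=(1+o(1))\,\frac{q^2}{2\varepsilon^2}.$$
In particular, with $\theta\in(0,\pi]$ defined by $\theta-\sin\theta\cos\theta=\pi d/k$,
$$\varepsilon^2M^*(\varepsilon)\sim\begin{cases}d\log L&\text{if }kr^2=o(d\log L),\\[2pt] \dfrac{4}{9\pi^2}k^3\sin^6\theta&\text{if }d\log L=o(kr^2).\end{cases}$$

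1) The leading constant $1$ in (3) therefore cannot be lowered.

2) Some condition on $L$ is needed, since $kL$ rows always give zero distortion. We do not determine $M^*$ for small $L$.

3) For Gaussian matrices, (3) has the right order for every $L$, every $\varepsilon$ and every $t\ge2$. This is shown after Lemma 3.

### D. Arbitrary subsets of the Grassmann manifold

For $V\in\mathrm{Gr}(d,N)$ with orthonormal basis $U$, let $X_V=\log\operatorname{vol}(\Phi U)-\mu_d$. For nonempty $T\subset\mathrm{Gr}(d,N)$, with $H$ of size $N\times N$, put
$$w=\mathbb E\sup_{V\in T}|\langle H,P_V\rangle|,\qquad\omega=\mathbb E\sup_{V\in T}\|P_Vg\|.$$
Write $[\zeta]_t=\inf\{x:\mathbb P(\zeta>x)\le e^{-t}\}$. Thus $[\sup_T|X_V|]_t$ is the best accuracy that $\Phi$ achieves on $T$ with probability $1-e^{-t}$.

**Theorem 3.** If $t\ge1$ and $M\ge C(\omega^2+t)$, then
$$\Big|\sqrt{2M}\,\big[\sup_T|X_V|\big]_t-\big[\sup_T|\langle H,P_V\rangle|\big]_t\Big|\le\frac{C(w+\sqrt{dt})}{\log\big(M/(\omega^2+t)\big)}.\tag{5}$$
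The same bound compares each of $\sup_TX_V$ and $\sup_T(-X_V)$ with $\sup_T\langle H,P_V\rangle$. Moreover,
$$\big[\sup_T|\langle H,P_V\rangle|\big]_t\asymp w+\sqrt{dt},\qquad c\sqrt d\le\omega\le Cw.\tag{6}$$

1) By (6), the relative error in (5) tends to zero, uniformly in $d$, $N$ and $T$, as $M/(\omega^2+t)\to\infty$. This allows $M$ far below $w^2$, where volumes change by large factors. For $T=\mathrm{Gr}(k/2,k)$, for example, $\omega^2\le k$ while $w^2\asymp k^3$.

2) For $\varepsilon\le1$, order $(w^2+dt)/\varepsilon^2$ rows suffice. If $T$ consists of $L$ subspaces whose projections have Frobenius diameter $\Delta$, this is at most $C(dt+\Delta^2\log L)/\varepsilon^2$.

### E. Effect on the product of principal sines

**Corollary 2.** Suppose $L\ge2$ and $\mathcal X_i\cap\mathcal X_j=\{0\}$ for $i\ne j$. Let
$$M\ge2k+1+2(k\varepsilon^{-2}+\varepsilon^{-1})(t+\log 2L^2).$$
With probability at least $1-e^{-t}$, for every pair, $\Phi$ changes the logarithm of the product of principal sines by $\mu_{2k}-2\mu_k$, up to an error of at most $3\varepsilon$.

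This removes the term of order $k^3\log k$ from the condition for Theorem 2 of [1].

## IV. Proofs of the Main Theorems

### A. Proof of Theorem 1

Let $Y$ be standard Gaussian of size $M\times k$. For a set $I$ of $d$ indices, put $\Sigma_I=\sum_{i\in I}\log s_i$.

**Step 1. The concentration inequality.** We apply to the ordered eigenvalues a normalized-moment argument of the kind used by Bobkov [19].

**Lemma 1.** For $\lambda>-m$,
$$\log\mathbb Ee^{\lambda(\Sigma_I-\mathbb E\Sigma_I)}\le\frac{d\lambda^2}{4\min(m,m+\lambda)}.$$
Hence each of $\pm(\Sigma_I-\mathbb E\Sigma_I)$ exceeds $\sqrt{du/m}+u/m$ with probability at most $e^{-u}$.

*Proof.* Put $\Lambda(\lambda)=\log\mathbb Ee^{\lambda\Sigma_I}$ and $p=m+\lambda$. By (F1),
$$p^{-dp/2}e^{\Lambda(\lambda)}=\int\prod_{i\in I}(x_i/p)^{p/2}\,f(x)\,dx,$$
where $f$ is log-concave, supported on the convex cone $x_1>\dots>x_k>0$, and independent of $p$. The function $p\log(x/p)$ is jointly concave. By (F4), $\Lambda-\frac d2p\log p$ is concave, so
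$$\Lambda''(\lambda)\le \frac{d}{2(m+\lambda)}.$$
Integrating twice gives the first claim. The second is the Chernoff bound for a sub-gamma variable with variance factor $d/(2m)$ and scale $1/m$ [13, Section 2.4]. ∎

**Step 2. The means.**

**Lemma 2.** $\big|\mathbb E\Sigma_I-\sum_{p\le d}\nu_p\big|\le r\big(\sqrt{k/m}+k/m\big)$.

*Proof.* Let $\ell_i=\mathbb E\log s_i$. By (F1), Jensen's inequality, and Lemma 1 for the single index $k$ with $\lambda=1$,
$$\log(\sqrt M-\sqrt k)-\frac1{4m}\le\ell_i\le\log(\sqrt M+\sqrt k).$$
Since $\log(x-\frac12)\le\psi(x)\le\log x$, we have $\frac12\log(M-k)\le\nu_p\le\frac12\log M$ for $p\le k$. Put
$$\alpha=\log\frac{\sqrt M+\sqrt k}{\sqrt{M-k}}=\operatorname{arsinh}\sqrt{\frac k{M-k}}\le\sqrt{k/m}.$$
Then $\ell_i-\nu_p\le\alpha$, and
$$\nu_p-\ell_i\le\alpha+\tfrac12\log\tfrac M{M-k}+\tfrac1{4m}\le\alpha+\tfrac km.$$
The quantity to be bounded is a sum of $d$ differences $\ell_i-\nu_p$. Because $\sum_{i\le k}\ell_i=\sum_{p\le k}\nu_p$, it is also minus a sum of $k-d$ such differences. ∎

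**Step 3. Union bound.** The restriction of $G$ to each $\mathcal X_i$ is a copy of $Y$. Apply Lemmas 1 and 2 to the upper tail of $\Sigma_+$ and the lower tail of $\Sigma_-$. These $2L$ events have total probability at most $e^{-t}$, which proves (2). Condition (3) suffices because $a/\sqrt m\le\varepsilon/2+a^2/(2\varepsilon m)$ for every $a$. ∎

### B. Proof of Theorem 2

The upper bound follows by letting $t\downarrow0$ in the union bound stated before the theorem.

**Step 1. The Gaussian distortion.**

**Lemma 3.** Let $M\ge k$. The function $\gamma$ is increasing and concave, $\gamma(\log2)\ge0$, and for $u\ge1$,
$$\gamma(u)\ge c\Big(\frac{r\sqrt k+\sqrt{du}}{\sqrt M}+\frac uM\Big).$$

*Proof.* See Appendix A.

This gives remark 3 of Section III-C. For mutually orthogonal $\mathcal X_i$, the restrictions of $G$ are independent. Success with probability $1-e^{-t}$ forces each to fail with probability at most $2e^{-t}/L$, so $\varepsilon\ge\gamma(t+\log(L/2))$. Also $M\ge k$, since an embedding is injective on each $\mathcal X_i$. Finally, the term $2rk/\varepsilon$ in (3) is at most $k+kr^2/\varepsilon^2$.

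**Step 2. One matrix and one random subspace.**

**Lemma 4.** Let $\Psi\in\mathbb R^{M\times N}$ have rank at least $d$, and let $\Gamma\in\mathbb R^{N\times k}$ be standard Gaussian. There is $z\in\mathbb R$ such that, for every $v>0$, each of the events
$$\Sigma_+(\Psi\Gamma)>z+\xi_+(v),\qquad\Sigma_-(\Psi\Gamma)<z+\xi_-(v)\tag{7}$$
has probability at least $e^{-v}/2$.

*Proof.* The matrix $\Psi\Gamma$ has the law of $BOY$, where $B=(\Psi\Psi^T)^{1/2}$ and $O$ is a uniform orthogonal matrix independent of $Y$. Let $U$ consist of the top, or of the bottom, $d$ right singular vectors of $Y$. Let $E$ be an orthonormal basis of the span of $YU$. Then
$$\log\operatorname{vol}(BOYU)=\Sigma_\pm(Y)+\log\operatorname{vol}(BOE).$$
Given $Y$, the frame $OE$ is uniform. So the last term is almost surely finite, is independent of $Y$, and has the same law for both choices of $U$. Take $z$ to be its median. ∎

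**Step 3. All matrices at once.** As in [7], the hard instance is a random sample. Put
$$N=M\lceil\log L\rceil^2,\qquad v=\log L-\log(M^2k)-3\log\log L-C_0,$$
with $C_0$ a large constant. We may assume $v\ge1$, since otherwise the left side of (4) is nonpositive.

Consider the sets $\{\Gamma:\Sigma_+(\Psi\Gamma)>x\}$, indexed by $\Psi$ and $x$. Rescaling $\Psi$ reduces to $x=0$. Let $W$ be the matrix of $d\times d$ minors of $\Gamma^T\Psi^T\Psi\Gamma$. It is symmetric of size $D=\binom kd\le2^k$, and its extreme eigenvalues are $e^{2\Sigma_\pm}$.

Thus $\Sigma_+\le0$ if and only if the $D$ elementary symmetric functions of the eigenvalues of $I-W$ are nonnegative. These are polynomials of degree at most $2dD$ in $\Psi$. If $n\ge MN$ points are shattered, (F6) gives
$$2^n\le\big(16edD^2n/(MN)\big)^{MN},$$
so $n\le CMNk$. Using $W-I$ gives the same VC bound for the sets $\{\Sigma_-<x\}$.

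Draw independent copies $\Gamma_1,\dots,\Gamma_L$ of $\Gamma$. The choice of $v$ lets us apply (F5) with $p=e^{-v}/2$. With probability at least $0.8$, for every $\Psi$ of rank at least $d$, each event in (7) occurs for some $\Gamma_i$.

Next apply Theorem 1, with $t=1$, to $[\Gamma_1,\dots,\Gamma_L]/\sqrt N$ and its $L$ coordinate blocks. With probability at least $1-1/e$, the numbers $\log\operatorname{vol}(\Gamma_iU)$, for all $i$ and all orthonormal $U\in\mathbb R^{k\times d}$, lie within $\varepsilon_0$ of a common value. By (2), the choice of $N$ and Lemma 3,
$$\varepsilon_0\le C\gamma(\log2L)/\log L.$$

Fix an outcome with both properties, and let $\mathcal X_i$ be the span of $\Gamma_i$. If $\Psi$ is an $(A,\varepsilon)$-embedding of this family, then it has rank at least $d$, and all $\log\operatorname{vol}(\Psi\Gamma_iU)$ lie in an interval of length $2(\varepsilon+\varepsilon_0)$. By (7) and concavity,
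$$\varepsilon+\varepsilon_0\ge\gamma(v)\ge\frac{v-\log2}{\log L}\,\gamma(\log2L).$$
This proves (4). ∎

### C. Proof of Theorem 3

We first check (6). The variable $\sup_T|\langle H,P_V\rangle|$ is $\sqrt d$-Lipschitz in $H$, so its quantile lies between $w-C\sqrt d$ and $w+\sqrt{2dt}$. A single $V$ shows that the quantile is at least $c\sqrt{dt}$ and that $w,\omega\ge c\sqrt d$. The increments of $\|P_Vg\|$ have $\psi_2$ norm at most $C\|P_V-P_{V'}\|_F$. Hence (F3) gives $\omega\le\sqrt d+Cw$.

Assume for now that $T$ is finite, and take $H$ independent of $G$. Put
$$Q=\frac{G^TG-MI}{\sqrt{2M}},\qquad\rho=\Big(\frac\omega{\sqrt M}\Big)^{1/9},\qquad\eta=\frac1{\log(1/\rho)}.$$
The hypothesis makes $\rho$ smaller than any prescribed absolute constant, and $\rho\le\eta$.

Let $\mathcal B$ be the union of the unit balls of the $V\in T$, and let $\mathcal K=\mathcal B-\mathcal B$. Let $\mathcal E$ be the event that
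$$\big|\|Gx\|-\sqrt M\|x\|\big|\le\omega/\rho\quad\text{and}\quad|x^THx|\le\omega/\rho\quad\text{for all }x\in\mathcal K.$$
On $\mathcal K$ we have $\|xx^T-yy^T\|_F\le4\|x-y\|$. So (F2), Sudakov–Fernique and Markov's inequality give $\mathbb P(\mathcal E^c)\le C\rho$. On $\mathcal E$ we also have $|x^TQx|\le4\omega/\rho$ for $x\in\mathcal K$.

**Step 1. Linearizing the volume.**

**Lemma 5.** With probability at least $1-C\rho$,
$$\max_T|\sqrt{2M}X_V-\langle Q,P_V\rangle|\le C\rho w.$$

*Proof.* See Appendix B.

**Step 2. Covering by cells.** Apply (F3) to $\{P_V:V\in T\}$. At least $1/\eta$ levels $s$ satisfy $\omega w\rho^{-4}\le2^s\le\omega w\rho^{-5}$. For each $V$, one of these levels has $2^{s/2}\operatorname{diam}A_s(P_V)\le C\eta w$. Select that cell.

The selected cells $\mathcal C$ cover $T$. Write $u_{\mathcal C}=2^s$ for a cell selected at level $s$, and $\Delta_{\mathcal C}$ for its diameter. If there are $n$ cells, then
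$$\Delta_{\mathcal C}\sqrt{u_{\mathcal C}}\le C\eta w,\quad\Delta_{\mathcal C}^2\le\frac{C\rho^4w}\omega,\quad\sum_{\mathcal C}e^{-u_{\mathcal C}}\le C\rho,\quad\log2n\le\frac{C\omega w}{\rho^5}.\tag{8}$$
The third bound holds because level $s$ contributes at most $(2/e)^{2^s}$, and $2^s\ge c\rho^{-4}$. Choose a projection $P_{\mathcal C}$ in each cell.

**Lemma 6.** There are numbers $\kappa_{\mathcal C}$ such that, with probability at least $1-C\rho$,
$$\Big|\max_{V\in\mathcal C}\langle W,P_V-P_{\mathcal C}\rangle-\kappa_{\mathcal C}\Big|\le C\eta w$$
for all cells and all $W\in\{\pm Q,\pm H\}$.

*Proof.* See Appendix C.

**Step 3. Comparison across cells.** We use interpolation with a smooth maximum, as in [20], [21].

**Lemma 7.** Let $B_i$ be finitely many symmetric matrices with $\|B_i\|\le1$. Let $\kappa_i\in\mathbb R$ and $0<\beta\le\sqrt M/6$, and put
$$f(W)=\beta^{-1}\log\sum_ie^{\beta(\langle W,B_i\rangle+\kappa_i)}.$$
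If $\varphi$ is smooth and $|\varphi^{(j)}|\le h^{-j}$ for $j=1,2,3$, then
$$|\mathbb E\varphi(f(Q))-\mathbb E\varphi(f(H))|\le\frac{C(\beta+h^{-1})}{\sqrt M}\Big(\frac{w_0}h+\frac b{h^2}\Big),$$
where $w_0=\mathbb E\max_i\langle H,B_i\rangle$ and $b=\mathbb E\max_i\|\Phi B_i\|_F^2$.

*Proof.* See Appendix D.

Let $\sigma$ range over a fixed nonempty subset of $\{\pm1\}$, and put
$$\mathcal D=\sqrt{2M}\sup_{V,\sigma}\sigma X_V,\qquad\mathcal Z=\sup_{V,\sigma}\sigma\langle H,P_V\rangle.$$
Define $f$ using the matrices $\sigma P_{\mathcal C}$, the shifts $\kappa_{\mathcal C}$, and $\beta=\omega\rho^{-6}=\rho^3\sqrt M$. The smooth maximum differs from the maximum by at most $\beta^{-1}\log2n\le C\rho w$. By Lemmas 5 and 6, with probability at least $1-C\rho$,
$$|\mathcal D-f(Q)|+|\mathcal Z-f(H)|\le C\eta w.$$

Here $w_0\le w$. By (F2) and concentration, $b\le d\,\mathbb E\sup_{\mathcal B}\|\Phi x\|^2\le Cd\le Cw^2$. With $h=\rho w$, the error in Lemma 7 is therefore at most $C\rho$. Taking for $\varphi$ smooth steps of width $Ch$ gives, for all $x$,
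$$\mathbb P(\mathcal Z\le x-C\eta w)-C\eta\le\mathbb P(\mathcal D\le x)\le\mathbb P(\mathcal Z\le x+C\eta w)+C\eta.\tag{9}$$
For infinite $T$, take increasing finite subsets with dense union. Their values of $w$ and $\omega$ do not exceed those of $T$, so (9) passes to the limit.

**Step 4. Small failure probabilities.** Apply (9) to $j=\lceil e^t\rceil$ copies of $T$ in mutually orthogonal spaces. Then $\mathcal D$ and $\mathcal Z$ become maxima of $j$ independent copies. By concentration, $w$ grows by at most $C\sqrt{dt}$ and $\omega$ by at most $C\sqrt t$.

The original quantiles $[\,\cdot\,]_t$ are the quantiles of these maxima at level $p=(1-e^{-t})^j\in[1/6,1/e]$. The new $\mathcal Z$ is still $\sqrt d$-Lipschitz. By Gaussian isoperimetry, moving its quantile level from $p$ by $C\eta$ moves the quantile by at most $C\eta\sqrt d$. Thus (9) gives (5) and its one-sided versions. ∎

### D. Proof of Corollary 1

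(a) Call the asserted order $\bar M$. The upper bound follows from (3) with $t=1$. For the lower bound, $M^*\ge k$, and we may assume $M=M^*\le\bar M$. Then $M^2k\le C(k+k/\varepsilon)^7\log^2L$, so the first factor in (4) is at least $1/10$. Lemma 3 gives $M\ge c\bar M$.

(b) Take $T=\mathrm{Gr}(d,k)$ and $u=\log2L$. Then $\omega\asymp\sqrt k$ and
$$2\gamma(u)=[\sup_TX_V]_u+[\sup_T(-X_V)]_u,\qquad q=[\sup_T\langle H,P_V\rangle]_u.$$
By symmetry, $q$ lies between the two-sided quantiles at $u-\log2$ and $u$. So (6) gives $q\asymp w+\sqrt{du}$ and $c(k+u)\le q^2\le Ck^3u$.

For $M\asymp q^2/\varepsilon^2$ it follows that $M/(k+u)\to\infty$ and $\log(M^2k)=o(\log L)$. Theorems 2 and 3 give $\varepsilon^*(M)\sim q/\sqrt{2M}$. Since $\varepsilon^*$ is nonincreasing, the first formula follows.

Let $E_d$ be the expected sum of the $d$ largest eigenvalues of $H$. Concentration and comparison with a single $V$ give
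$$\max\{E_d-C\sqrt d,\ (1-o(1))\sqrt{2du}\}\le q\le E_d+\sqrt{2du}.$$
Since $H$ has the law of $-H$, we have $E_d=E_r\le Cr\sqrt k$. This settles the first case.

In the second case $k\to\infty$. The semicircle law on $[-\sqrt{2k},\sqrt{2k}]$ and the asymptotics $E_1\sim\sqrt{2k}$ [3] give $E_r\sim\frac{2\sqrt2}{3\pi}k^{3/2}\sin^3\theta$, and $q\sim E_r$. ∎

### E. Proof of Corollary 2

For bases $S_i,S_j$, the product of principal sines equals $\operatorname{vol}([S_i,S_j])/(\operatorname{vol}(S_i)\operatorname{vol}(S_j))$. Apply Theorem 1 with $r=0$ to the $\mathcal X_i$ and to the sums $\mathcal X_i\oplus\mathcal X_j$, each time with $t+\log2$ in place of $t$. ∎

## V. Conclusion

The cost of preserving $d$-dimensional volumes in $L$ subspaces of dimension $k$ is governed by $k\min(d,k-d)^2+d\log L$. For large families, Gaussian matrices are asymptotically the best linear maps. Two questions remain: the value of $M^*$ for small $L$, and whether the logarithmic error in Theorem 3 can be replaced by a power.

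## Appendix A. Proof of Lemma 3

In the variables $y_i=\log x_i$, the density in (F1) is log-concave, because $\log(e^{y_i}-e^{y_j})$ is concave on $y_i>y_j$. The variables $\Sigma_\pm$ are linear in $y$. By (F4), their densities and tail functions are log-concave. Hence $\xi_+$ and $-\xi_-$ are increasing and concave. Since $\Sigma_+\ge\Sigma_-$, we have $\gamma(\log2)\ge0$.

*The first term.* By (F4), $2\gamma(1)\ge\mathbb E(\Sigma_+-\Sigma_-)$. Suppose $r\ge1$, and put $h=\lfloor k/2\rfloor$. Let $Y_1,Y_2$ be disjoint blocks of $h$ columns of $Y$. Then
$$\Sigma_+-\Sigma_-\ge\frac rh\sum_{i\le h}\log\frac{s_i}{s_{k+1-i}}\ge\frac{r\,\|Y^TY-s_{h+1}^2I\|_*}{2hs_1^2}\ge\frac{r\,\|Y_1^TY_2\|_*}{2hs_1^2}.$$
Write $Y_1^TY_2=(Y_1^TY_1)^{1/2}Z$, with $Z$ standard Gaussian of size $h\times h$. By (F1) and the Paley–Zygmund inequality, $s_{\min}(Y_1)\ge c\sqrt M$ with probability at least $c$.

With suitable constants, the bounds $s_1^2\le CM$ and $\|Z\|_*\ge\|Z\|_F^2/\|Z\|\ge ch^{3/2}$ hold with probability as close to one as we wish. Therefore $\gamma(1)\ge cr\sqrt{k/M}$.

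*The other terms.* Let $Y_0$ be the first $d$ columns of $Y$, and put $n=Md$. The variable $X=\log\operatorname{vol}(Y_0)$ lies between $\Sigma_-$ and $\Sigma_+$. In polar coordinates, $X=d\cdot z+\zeta$, where $z=\log(\|Y_0\|_F/\sqrt n)$ and $\zeta$ is independent of $z$.

The density of $z$ is $c_n\exp(-\frac n2(e^{2z}-1-2z))$, with $c_n\asymp\sqrt n$ by Stirling's formula. Integrating over intervals of length $n^{-1/2}$ gives
$$\mathbb P(z\ge0)\ge c,\qquad\mathbb P(z\le-y)\ge ce^{-2n\min(y^2,y)}\quad(y\ge0).$$
Take $y=\max\{\sqrt{u/(4n)},u/(4n)\}$, and let $\zeta_0$ be a median of $\zeta$. For $u\ge C$, both $X\ge\zeta_0$ and $X\le\zeta_0-d\cdot y$ have probability at least $e^{-u}$. Hence
$$2\gamma(u)\ge d\cdot y\ge c\big(\sqrt{du/M}+u/M\big).$$
Concavity and $\gamma(\log2)\ge0$ extend this to $1\le u\le C$. ∎

## Appendix B. Proof of Lemma 5

Let $\phi(s)=\log s-(s^2-1)/2$ on $[1-\rho^2,1+\rho^2]$, extended continuously by constants. It is $3\rho^2$-Lipschitz. By Mirsky's inequality $\sum_j|s_j(Y)-s_j(Y')|\le\|Y-Y'\|_*$, the function
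$$F(Y)=\sqrt{2M}\sum_{j\le d}\phi\big(s_j(Y)/\sqrt M\big)$$
is $5\rho^2$-Lipschitz in the nuclear norm. On $\mathcal E$, for each $V\in T$ with orthonormal basis $U$,
$$\sqrt{2M}X_V-\langle Q,P_V\rangle=F(GU)-\sqrt{2M}\mu_d.\tag{10}$$

We adapt Schechtman's midpoint argument [10]. Choose orthonormal bases of $V,V'$ with $U^TU'=\operatorname{diag}(\cos\theta_j)$, and put $U_\pm=(U\pm U')/2$. Then $U_+^TU_-=0$, and $GU_-=Z\operatorname{diag}(\sin(\theta_j/2))$ with $Z$ standard Gaussian and independent of $GU_+$.

Given $GU_+$, the difference $F(GU)-F(GU')$ is odd in $Z$. Since $\|ZD\|_*\le\|Z\|_F\|D\|_F$, it is Lipschitz in $Z$ with constant $C\rho^2\|P_V-P_{V'}\|_F$. Its $\psi_2$ norm therefore obeys a bound of the same form. By (F3) with $u=1/\rho$, the oscillation of $F(GU)$ over $T$ is at most $C\rho w$, with probability at least $1-\rho$.

It remains to control one fixed $V$. The left side of (10) has mean zero. Let $\sigma_j$ be the singular values of $\Phi U$. The inverse Wishart mean is $\mathbb E\sum_j\sigma_j^{-2}=Md/(M-d-1)$ [14]. So the Poincaré inequality bounds the variance by
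$$2\,\mathbb E\sum_j(\sigma_j^{-1}-\sigma_j)^2=\frac{2d(d+1)}{M-d-1}\le C\rho^{18}w^2.$$
Chebyshev's inequality completes the proof. ∎

## Appendix C. Proof of Lemma 6

Fix a cell. Write $\Delta,u$ for its parameters and $P_0=P_{V_0}$ for its chosen projection.

For $V$ in the cell, take orthonormal principal vectors $e_j$ of $V_0$ and $v_j$ of $V$. Then $v_j=\cos\theta_j\,e_j+b_j$, where the $b_j\in V_0^\perp\cap\mathcal K$ are orthogonal and $\|b_j\|=\sin\theta_j$. Put $\alpha_j=\min(\cos\theta_j,\rho/\sin\theta_j)$ and
$$K_V=(I-P_0)P_VP_0=\sum_j\cos\theta_j\,b_je_j^T,\qquad J_V=\sum_j\alpha_jb_je_j^T.$$
The matrix $J_V$ is the Frobenius-nearest point to $K_V$ in the operator-norm ball of radius $\rho$. That ball is convex, so $\|J_V-J_{V'}\|_F\le\|P_V-P_{V'}\|_F$. We have
$$P_V-P_0=(K_V+K_V^T)+J_VJ_V^T+R_V,$$
where
$$R_V=\sum_j(1-\alpha_j^2)b_jb_j^T-\sum_j\sin^2\theta_j\,e_je_j^T.$$

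*The remainder.* Note that $1-\alpha_j^2\le\rho^{-2}\sin^2\theta_j$ and $\sum_j\sin^2\theta_j\le\Delta^2$. On $\mathcal E$, (8) gives
$$|\langle W,R_V\rangle|\le C\omega\rho^{-3}\Delta^2\le C\rho w.$$

*The quadratic term.* Put $E=J_V+J_{V'}$ and $D=J_V-J_{V'}$. The increment of $\langle W,J_VJ_V^T\rangle$ is $\langle W,ED^T\rangle$, where $\|E\|\le2\rho$ and $\operatorname{rank}E\le d$. For $W=H$, its $\psi_2$ norm is at most $C\rho\|D\|_F$. We show the same for $Q$ restricted to $\mathcal E$.

For a unit vector $x$, we have $J_Vx=\sum_ja_jv_j-\sum_ja_j\cos\theta_je_j$ with $\sum_j a_j^2\le1$. Thus $J_Vx\in\mathcal K$. On $\mathcal E$ this gives $\|GJ_V\|\le\rho\sqrt M+\omega/\rho$, and hence $\|GE\|\le4\rho\sqrt M$.

Let $(G',Q')$ be an independent copy of $(G,Q)$. By the inequalities of Chebyshev and Markov, with probability at least $1/2$,
$$|\langle Q',ED^T\rangle|\le4\rho\|D\|_F,\qquad\|G'E\|\le16\rho\sqrt M.$$
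The matrices $G_\pm=(G\pm G')/\sqrt2$ are independent and standard Gaussian, and
$$\langle Q-Q',ED^T\rangle=\frac{\langle G_-,G_+ED^T\rangle}{\sqrt{2M}}+\frac{\langle G_+,G_-ED^T\rangle}{\sqrt{2M}}.$$
The events above imply $\|G_\pm E\|\le20\rho\sqrt{M/2}$. Given any $G_+$ obeying this bound, the first term is centered Gaussian with standard deviation at most $10\rho\|D\|_F$. The second term is treated by conditioning on $G_-$. Hence
$$\mathbb P\big(\mathcal E,\ |\langle Q,ED^T\rangle|>(4+20y)\rho\|D\|_F\big)\le8e^{-y^2/2}.$$

Apply (F3) to $\mathbf 1_{\mathcal E}\langle W,J_VJ_V^T\rangle$, which vanishes at $V_0$. Except with probability $Ce^{-u}$, its absolute value on the cell is at most $C\rho(w+\Delta\sqrt u)\le C\rho w$.

*The linear term.* Define $\kappa_{\mathcal C}=\mathbb E\max_{\mathcal C}\langle H,K_V+K_V^T\rangle$. This process vanishes at $V_0$, and its increments have standard deviation $\sqrt2\|K_V-K_{V'}\|_F\le\|P_V-P_{V'}\|_F$. So $0\le\kappa_{\mathcal C}\le w$. For $Q$,
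$$\langle Q,K_V+K_V^T\rangle=\sqrt2\,\langle G(I-P_0),\Phi P_0K_V^T\rangle.$$
Given $GP_0$, this is a centered Gaussian process.

Suppose the singular values of $\Phi$ on $V_0$ lie in $[1-\rho,1+\rho]$. This event depends only on $GP_0$ and contains $\mathcal E$. On it, the standard deviations of the increments are within a factor $1\pm\rho$ of those for $H$. By Sudakov–Fernique, the conditional expected maximum is within $\rho w$ of $\kappa_{\mathcal C}$.

On this event, symmetry and concentration place all four maxima within $\rho w+C\Delta\sqrt u\le C\eta w$ of $\kappa_{\mathcal C}$, except with probability $Ce^{-u}$.

Finally, add the three terms and sum the failure probabilities over the cells by (8). The event $\mathcal E^c$ is counted only once. ∎

## Appendix D. Proof of Lemma 7

Regard $f$ as a function of $x_i=\langle\sqrt\tau Q+\sqrt{1-\tau}H,B_i\rangle$, for $0<\tau<1$. Subscripts on functions denote partial derivatives. Gaussian integration by parts in $G$ gives, for any matrix $B$ and smooth $v$ with bounded gradient,
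$$\mathbb E[\langle Q,B\rangle v(x)]=\sqrt\tau\,\mathbb E\sum_lv_l\langle\Phi B,\Phi B_l\rangle.\tag{11}$$
Let $\Theta$ be $f$ or $\varphi\circ f$. By (11) and its analogue for $H$,
$$2\frac{d}{d\tau}\mathbb E\Theta=\mathbb E\sum_{i,j}\Theta_{ij}\big(\langle\Phi B_i,\Phi B_j\rangle-\langle B_i,B_j\rangle\big).\tag{12}$$
The bracket equals $\sqrt{2/M}\langle Q,B_iB_j\rangle$. Applying (11) again shows that (12) equals
$$\sqrt{2\tau/M}\;\mathbb E\sum_{i,j,l}\Theta_{ijl}\,\mathcal T(B_i,B_j,B_l),\tag{13}$$
where $\mathcal T(X,Y,Z)=\langle\Phi XY,\Phi Z\rangle$. Note that $|\mathcal T(X,Y,Z)|\le\|\Phi X\|_F\|Y\|\|\Phi Z\|_F$.

The numbers $p_i=f_i$ form a probability vector. Put $\bar B=\sum_ip_iB_i$ and $D_i=B_i-\bar B$, so that $\|\bar B\|\le1$ and $\|D_i\|\le2$. Direct differentiation gives
$$\sum f_{ij}B_i\otimes B_j=\beta\sum p_iD_i^{\otimes2},\qquad\sum f_{ijl}B_i\otimes B_j\otimes B_l=\beta^2\sum p_iD_i^{\otimes3}.$$

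Let $a=\beta\,\mathbb E\sum p_i\|\Phi D_i\|_F^2$ and $a_0=\beta\,\mathbb E\sum p_i\|D_i\|_F^2$. Equating (12) and (13) for $\Theta=f$ gives
$$a-a_0\le2\beta a\sqrt{2/M}\le a/2.$$
Integration by parts in $H$ gives $\sqrt{1-\tau}\,a_0=\mathbb E\sum p_i\langle H,B_i\rangle\le w_0$. Thus $a\le2w_0/\sqrt{1-\tau}$.

Now take $\Theta=\varphi\circ f$, for which
$$\Theta_{ijl}=\varphi'f_{ijl}+\varphi''(f_{ij}f_l+f_{il}f_j+f_{jl}f_i)+\varphi'''f_if_jf_l.$$
The three values of $\mathcal T$ with two arguments $D_i$ and one argument $\bar B$ have total absolute value at most $3\|\Phi D_i\|_F^2+2\|\Phi\bar B\|_F^2$. Also $\mathbb E\|\Phi\bar B\|_F^2\le b$. So (13) is bounded in absolute value by
$$\sqrt{\frac2M}\Big(\frac{2\beta a}h+\frac{3a+2\beta b}{h^2}+\frac b{h^3}\Big).$$
Insert the bound on $a$ and integrate over $\tau$. ∎

## References

[1] H. Shi, H. Zhang, G. Li and X. Wang, "Stable embedding of Grassmann manifold via Gaussian random matrices," arXiv:1312.3263.

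[2] T. Blumensath and M. E. Davies, "Sampling theorems for signals from the union of finite-dimensional linear subspaces," *IEEE Trans. Inf. Theory*, 2009.

[3] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[4] A. Magen and A. Zouzias, "Near optimal dimensionality reductions that preserve volumes," APPROX-RANDOM, 2008.

[5] G. Li, Q. Liu and Y. Gu, "Rigorous restricted isometry property of low-dimensional subspaces," arXiv:1801.10058.

[6] Y. Jiao, G. Li and Y. Gu, "Compressed subspace learning based on canonical angle preserving property," arXiv:1907.06166.

[7] K. G. Larsen and J. Nelson, "The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction," arXiv:1411.2404.

[8] V. Jain, "The sharp dimension bound in the Johnson–Lindenstrauss lemma," arXiv:2608.13782.

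[9] Y. Gordon, "On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$," *Geometric Aspects of Functional Analysis*, 1988.

[10] G. Schechtman, "Two observations regarding embedding subsets of Euclidean spaces in normed spaces," *Adv. Math.*, 2006.

[11] C. Liaw, A. Mehrabian, Y. Plan and R. Vershynin, "A simple tool for bounding the deviation of random matrices on geometric sets," arXiv:1603.00897.

[12] Q. Han, "Exact spectral norm error of sample covariance," arXiv:2207.13594.

[13] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities*, Oxford, 2013.

[14] R. J. Muirhead, *Aspects of Multivariate Statistical Theory*, Wiley, 1982.

[15] M. Talagrand, *The Generic Chaining*, Springer, 2005.

[16] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Struct. Algorithms*, 2007.

[17] A. Blumer, A. Ehrenfeucht, D. Haussler and M. K. Warmuth, "Learnability and the Vapnik–Chervonenkis dimension," *J. ACM*, 1989.

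[18] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, 1995.

[19] S. G. Bobkov, "Spectral gap and concentration for some spherically symmetric probability measures," *Geometric Aspects of Functional Analysis*, 2003.

[20] V. Chernozhukov, D. Chetverikov and K. Kato, "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," arXiv:1212.6906.

[21] Y. Koike, "Gaussian approximation of maxima of Wiener functionals and its application to high-frequency data," arXiv:1709.00353.
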